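# Universality of Stationary Plateaus under Widening for Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a neuron of a local minimum into $k$ daughters produces a plateau of stationary points. Ding, Li and Sun classified these points when the inner Hessian is definite or indefinite, and showed that a saddle remains a saddle under further splitting. We determine how far their results extend to the remaining cases. For every analytic non-polynomial activation and every $K$, we characterize the sequences of saddle sets that can occur for $k\le K$. Outside an explicit surely-saddle region, inheritance of saddles is the only constraint on a sequence of closed semialgebraic sets. With a semidefinite inner Hessian, one nondegenerate minimum of a five-neuron network realizes any finitely generated pattern at all widths simultaneously. For locally ineffective, non-constant neurons, which they left open, we prove universality with no surely-saddle region. Two lower bounds follow. A single zero eigenvalue can break the local minima of the plateau into $2^{(1-o(1))k^2}$ components on a fixed data set. Hilbert's tenth problem over $\mathbb Q$ reduces to deciding whether some split into equal parts is a saddle.

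## 1 Introduction

A common explanation for the benefit of width is that extra neurons open escape routes from local minima. Neuron splitting makes this precise. A parent neuron is replaced by $k$ copies that share its output weight, and one asks which ways of sharing give a saddle. Let $S_k$ be the set of these splitting coefficients. The sequence $S_2,S_3,\dots$ records how one local minimum responds to widening.

Ding, Li and Sun [1] computed this sequence when the inner Hessian of the parent is definite or indefinite, and when the parent is locally constant. In these cases only the signs of the coefficients matter. For other locally effective parents they located some of the saddles. They left open the parents that are locally ineffective but not locally constant. Their results suggest an evolution law under widening, whose central rule is that "saddles beget saddles".

We ask whether any further law exists, either at one width or between different widths.

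**Our contributions: a complete list of evolution laws.**

- We identify the constraints on $(S_1,\dots,S_K)$ for analytic activations, and realize every sequence that obeys them. The construction works for tanh, sigmoid, softplus, GELU and every other analytic non-polynomial activation. In the semidefinite cases, one finite data set controls all widths.
- We show that locally ineffective parents realize every closed semialgebraic pattern consistent with inheritance of saddles. For example, the plateau can contain only local minima up to any prescribed width, and only saddles afterwards.
- We prove lower bounds on any extension of the classification in [1]. With one zero eigenvalue, recognizing saddles can be NP-complete on a fixed data set. Deciding whether equal splitting ever produces a saddle is at least as hard as solving polynomial equations over $\mathbb Q$.

In all our examples the narrow network has a positive definite Hessian, so the complexity is created by widening. The data are specially constructed, and we make no claim about typical data.

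## 2 Related Works

**Neuron splitting and stationary plateaus.** Fukumizu and Amari [2] introduced the plateau and classified it for two daughters in the definite and indefinite cases. Later work studied general embeddings [3, 4], and [1] is the closest to ours. Zhang, Zhang and Luo [5] obtain saddles by moving a neuron of zero output weight until the gradient becomes nonzero. Our descent argument is a quantitative form of that idea. Zimmermann et al. [6] use positive residual curvature to preserve spurious ReLU minima at all widths.

**Splitting-based network growth.** At second order, two daughters are optimal for positive splitting [7], and four suffice for signed splitting [8]. Our examples show that no such bound holds beyond second order.

**Universality and hardness.** Our theorems are in the spirit of Mnëv's universality theorem [9]. Training ReLU networks is $\exists\mathbb R$-complete [10], and slices of deep loss surfaces approximate arbitrary patterns [11]. Testing local minimality is hard for polynomial programs [12] and for ReLU convolutional losses [13]. In those hardness results the instance is encoded in the objective. In our NP-completeness result the data and the narrow minimum are fixed, and only the splitting coefficients vary.

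**Tools.** We use two classical devices: annihilating polynomials from the moment problem, and the extraction of monomials from ridge functions [15].

## 3 Preliminaries

### 3.1 Network Settings

The network is $f(x;\theta)=\sum_i v_i\sigma(w_i\cdot x)$ with $\sigma\in C^2(\mathbb R)$. The loss on a finite data set is $L(\theta)=\frac12\|\hat y(\theta)-y\|^2$. "Analytic" means real analytic on $\mathbb R$.

Let $\underline\theta=(\underline v_i,\underline w_i)_{i\le r}$ be a local minimum of a narrow network, with loss $\underline L\neq0$. It is *nondegenerate* if the Hessian of the loss is positive definite there. Write $R_x=\hat y_x(\underline\theta)-y_x$ for the residual of sample $x$, and put
$$F(w)=\sum_x R_x\,\sigma(w\cdot x).$$
Stationarity gives $F(\underline w_i)=0$ for all $i$. These equalities alone imply that every configuration $\theta'=(v_i,w_i)_i$, of any width, satisfies
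$$L(\theta')-\underline L=\tfrac12\Delta^2+\sum_i v_iF(w_i),\qquad \Delta:=\|\hat y(\theta')-\hat y(\underline\theta)\|. \tag{1}$$

The parent is neuron $r$, and its *inner Hessian* is $H=\underline v_r\nabla^2F(\underline w_r)$. Following [1], the parent is *locally effective* if $F$ vanishes identically on no neighborhood of $\underline w_r$. It is *locally constant* if, for every sample $x$, the function $\sigma(w\cdot x)$ is constant near $\underline w_r$.

### 3.2 Neuron Splitting

Let $\Lambda_k=\{\lambda\in\mathbb R^k:\sum_i\lambda_i=1\}$. The point $\mathrm{split}(\lambda)$ replaces the parent by the daughters $(\lambda_i\underline v_r,\underline w_r)$, $i\in[k]$. It is stationary, and it is either a local minimum or a saddle [1, Proposition 1 and Lemma 1]. Put
$$S_k=\{\lambda\in\Lambda_k:\mathrm{split}(\lambda)\text{ is a saddle}\}.$$

Let $\Lambda_k^{\rm PD}$ consist of the vectors in $\Lambda_k$ with all entries positive. Let $\Lambda_k^{\rm ND}$ consist of those with one positive entry and all others negative.

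**Definition 1 (Merging and resonance).** For a surjection $\pi:[k]\to[l]$, put $(\pi_*\lambda)_j=\sum_{\pi(i)=j}\lambda_i$. We say that $\lambda$ *merges into* $\pi_*\lambda$. Permutations are included. We call $\lambda$ *resonant* if a nonempty subset of its entries sums to zero.

The cases not classified in [1] form four regimes. We attach a set $\Sigma_k$ to each.

| Regime | Condition on the parent | $\Sigma_k$ |
|---|---|---|
| PSD | $H\succeq0$, singular, nonzero | $\Lambda_k\setminus\Lambda_k^{\rm PD}$ |
| NSD | $H\preceq0$, singular, nonzero | $\Lambda_k\setminus\Lambda_k^{\rm ND}$ |
| Zero | $H=0$, locally effective | the resonant vectors |
| Ineffective | neither locally effective nor locally constant | $\varnothing$ |

In the first three regimes, every vector outside $\Sigma_k$ is nonresonant.

## 4 Main Results

### 4.1 The Evolution Laws

We start with the necessary conditions.

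**Proposition 1.** *In each of the four regimes:*

- **(L1)** *$S_1=\varnothing$, and every $S_k$ is closed.*
- **(L2)** *If $\lambda\in\Lambda_k$ merges into a point of $S_l$, then $\lambda\in S_k$.*
- **(L3)** *$S_k\supseteq\Sigma_k$.*

*If $\sigma$ is analytic, then every $S_k$ is semialgebraic.*

The three laws follow from the arguments of [1] with small changes. Semialgebraicity needs resolution of singularities. The proof is in Appendix A.1.

For the converse, fix $K\ge2$ and arbitrary closed semialgebraic sets $Z_l\subseteq\Lambda_l$ for $2\le l\le K$. The *pattern generated by* these sets is
$$\langle Z\rangle_k=\{\lambda\in\Lambda_k:\lambda\text{ merges into a point of some }Z_l\},\qquad k\ge1.$$

### 4.2 Neuron Splitting at a Locally Effective Neuron

**Theorem 1.** *Let $\sigma$ be analytic and not a polynomial. In each of the regimes PSD, NSD and Zero, there are a data set and a nondegenerate local minimum of the five-neuron network such that*
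$$S_k=\Sigma_k\cup\langle Z\rangle_k .$$
*This holds for every $k\ge1$ in the regimes PSD and NSD, and for every $k\le K$ in the regime Zero.*

If all $Z_l$ are empty, we get $S_k=\Sigma_k$, so the surely-saddle regions cannot be enlarged. In particular, the existence statement of [1, Theorem 3.1] cannot be upgraded to positive measure at any prescribed width.

If $Z_K=\Lambda_K$ and the other sets are empty, we get a PSD minimum that survives every positive split into fewer than $K$ daughters. It survives no split into $K$ or more.

The restriction on $k$ in the regime Zero cannot be removed.

**Proposition 2.** *If $\sigma$ is analytic and the parent is locally effective, then $S_k$ has nonempty interior in $\Lambda_k$ for some $k$.*

### 4.3 Neuron Splitting at a Locally Ineffective Neuron

For analytic $\sigma$, an ineffective parent forces $F\equiv0$, and (1) shows that every split is a global minimum. Smooth activations behave very differently.

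**Theorem 2.** *There is an activation $\sigma_*\in C^\infty(\mathbb R)$ with the following property. For all $K$ and $Z_2,\dots,Z_K$, there are a data set and a nondegenerate local minimum of the two-neuron network, in the regime Ineffective, such that $S_k=\langle Z\rangle_k$ for every $k\le K$.*

Taking $Z_l=S_l$ in Theorems 1 and 2, and using Proposition 1, gives the characterization.

**Corollary 1.** *Let $S_k\subseteq\Lambda_k$ be given for $k\le K$.*

1. *Fix an analytic non-polynomial activation and one of the regimes PSD, NSD and Zero. These sets are the saddle sets of some local minimum in that regime if and only if they are semialgebraic and satisfy (L1)–(L3).*
2. *If the sets are semialgebraic, they occur for $\sigma_*$ in the regime Ineffective if and only if they satisfy (L1) and (L2).*

### 4.4 Lower Bounds for Classifying the Plateau

When $H\succ0$, the local minima on the plateau form the simplex $\Lambda_k^{\rm PD}$ [1, Theorem 1]. This can fail badly once one eigenvalue vanishes.

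**Theorem 3.** *Let $\sigma$ be analytic and not a polynomial. There are a data set and a nondegenerate five-neuron local minimum, with $H\succeq0$ and $\dim\ker H=1$, such that for all $k$ and all $\lambda\in\Lambda_k^{\rm PD}$,*
$$\lambda\in S_k\iff\text{some subset of the entries of }\lambda\text{ sums to }\tfrac12 .$$
*For this fixed instance, deciding whether a rational $\lambda$ gives a saddle is NP-complete. The local minima on the plateau form $2^{(1-o(1))k^2}$ connected components.*

**Theorem 4.** *Let $\sigma(t)=1/(1+t^2)$. From an integer polynomial $Q$ one can compute a rational data set and a rational nondegenerate five-neuron local minimum, in the regime PSD, such that*
$$(1/k,\dots,1/k)\in S_k\text{ for some }k\iff Q\text{ has a rational zero}.$$

This reduction is unconditional. A recent preprint [14] states that no algorithm decides whether an integer polynomial has a rational zero. Given that result, it is undecidable whether equal splitting ever turns a given local minimum into a saddle. Each fixed $k$ is decidable by Tarski's theorem, so the least successful $k$ then has no computable upper bound.

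## 5 Proof Idea: A Perspective of Moment Equations

We regard the perturbed daughters as a signed measure and express membership in $\langle Z\rangle_k$ by polynomial equations in its moments. The other neurons, called *helpers*, test these equations. The residuals are chosen so that the second term of (1) offers a gain only at very high order. This gain can beat the cost $\frac12\Delta^2$ exactly when the equations have a nontrivial solution.

The lemmas of this section are proved in Appendix A. Constants in $O(\cdot)$, and constants $c>0$, may depend on the data and on $\lambda$.

### 5.1 Daughters as a Signed Measure

Let $E$ be a Euclidean space. For $v\in\mathbb R^k$ and $\xi\in E^k$, put $\mu(v,\xi)=\sum_iv_i\delta_{\xi_i}$.

**Definition 2 (Balanced clique).** A *balanced clique* of $\Gamma\subseteq E\times E$ is a finitely supported signed measure $\mu\ne\delta_0$ on $E$ with mass $1$, mean $0$, and $\operatorname{supp}\mu\times\operatorname{supp}\mu\subseteq\Gamma$.

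Suppose that $\Gamma=\{\gamma=0\}$, where $\gamma\ge0$ is a nonzero polynomial with $\gamma(0,0)=0$. Put $D=\deg\gamma+4K$ and
$$m(v,\xi)=\Big(\sum_iv_i\xi_i^\alpha\Big)_{1\le|\alpha|\le D}.$$
Let $P(v,\xi)$ be the vector consisting of the mean $\sum_iv_i\xi_i$ and the numbers
$$\sum_{i,j}v_iv_j\,\gamma(\xi_i,\xi_j)\,\xi_i^\alpha\xi_j^{\alpha'},\qquad|\alpha|,|\alpha'|\le2K. \tag{2}$$
For $v\in\Lambda_k$ we have $P=\mathsf P(m)$, where $\mathsf P$ is a polynomial map of degree at most two with $\mathsf P(0)=0$. The map $\mathsf P$ does not depend on $k$. This is why one data set can serve all widths.

Call a vector *tame* if it has at most $K$ positive entries or at most $K$ negative entries. All vectors in $\Lambda_k^{\rm PD}\cup\Lambda_k^{\rm ND}$ are tame, and so are all vectors of length at most $K$.

**Lemma 1.** *Let $\lambda\in\Lambda_k$ be tame.*

1. *The measure $\mu(\lambda,\xi)$ is a balanced clique if and only if $P(\lambda,\xi)=0$ and $m(\lambda,\xi)\neq0$.*
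2. *If $\lambda$ is nonresonant, then $|m(v,\xi)|\ge c|\xi|^D$ for $v\in\mathbb R^k$ near $\lambda$ and $|\xi|\le1$. This holds with any Euclidean space in place of $E$.*
3. *Suppose that $\lambda$ is nonresonant, $\gamma$ is homogeneous, and no $\mu(\lambda,\xi)$ is a balanced clique. Then $|P(v,\xi)|\ge c|\xi|^D$ for $v$ near $\lambda$ and $|\xi|\le1$.*

### 5.2 Encoding the Pattern

**Lemma 2.** *Given $Z_2,\dots,Z_K$, there are a space $E\neq0$ and sets $\Gamma_0,\Gamma_1\subseteq E\times E$ of the above form, with $\Gamma_0$ defined by a homogeneous $\gamma$, such that the following hold for every $k$.*

1. *A nonresonant $\lambda\in\Lambda_k$ lies in $\langle Z\rangle_k$ if and only if some $\mu(\lambda,\xi)$ is a balanced clique of $\Gamma_0$.*
2. *An arbitrary $\lambda\in\Lambda_k$ lies in $\langle Z\rangle_k$ if and only if $(\lambda,0)$ is a limit of pairs $(v,\xi)$ for which $\mu(v,\xi)$ is a balanced clique of $\Gamma_1$.*

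### 5.3 Computing with a Fixed Activation

Consider two helpers with output weights $1$ and $-1$ that move together. They cancel on samples where their pre-activations agree, and act nonlinearly on other samples. One such pair will store the moments, and a second pair will evaluate $\mathsf P$. The next lemma supplies the samples.

**Lemma 3.** *Let $V$ be a Euclidean space and let $N\ge2$.*

1. *Let $\sigma$ be analytic and not a polynomial, and let $a_1,\dots,a_q\in V$ be linearly independent. There is a finite set $X\subset V$ such that, for $\phi(w)=(\sigma(w\cdot x))_{x\in X}$, the vectors $\partial^\alpha\phi(a_j)$ with $j\le q$ and $|\alpha|\le N$ are linearly independent.*
2. *Let $\mathcal G$ be a family of smooth germs $(\mathbb R,0)\to(\mathbb R,0)$. Suppose that for every $j\ge1$, some $g\in\mathcal G$ has $g^{(j)}(0)\neq0$. Then finitely many functions $g(p\cdot\xi)$, with $g\in\mathcal G$ and $p\in V$, span all smooth germs on $V$ vanishing at $0$, modulo $O(|\xi|^N)$.*

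## 6 Proof of Theorems

### 6.1 Proof of Theorem 1

Theorem 1 follows from (L3), Lemma 2(1) and the next statement.

**Lemma 4.** *Let $\sigma$ be analytic and not a polynomial, and let $\gamma$ be as in Section 5.1 and homogeneous. In each of the regimes PSD, NSD and Zero, there are a data set and a nondegenerate five-neuron local minimum such that, for every $k$ and every tame $\lambda\in\Lambda_k\setminus\Sigma_k$,*
$$\lambda\in S_k\iff\text{some }\mu(\lambda,\xi)\text{ is a balanced clique of }\{\gamma=0\}.$$
*In the two semidefinite regimes, $\dim\ker H=\dim E$.*

We prove Lemma 4 in four parts. Put $M=D^2+1$ and $N=2MD+1$.

#### Part I: Choosing the Inputs

For $a,a'\in\mathbb R$ define
$$\tau_{a,a'}(t)=\sigma(a+t)-\sigma(a)-\sigma(a'+t)+\sigma(a').$$
Fix $b,b'$ with $\sigma'(b)\neq\sigma'(b')$. Then $\tau:=\tau_{b,b'}$ is a diffeomorphism near $0$ that fixes $0$. We apply it to vectors coordinatewise.

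No derivative of $\sigma$ vanishes identically. By Lemma 3(2), there are finitely many pairs $(a_s,p_s)\in\mathbb R\times E$, indexed by $s\in I$, and a matrix $A$ such that
$$m(v,\xi)=Ah+O(|\xi|^N),\qquad h_s:=\sum_iv_i\big[\sigma(a_s+p_s\cdot\xi_i)-\sigma(a_s)\big]. \tag{3}$$
These choices do not depend on $k$. Comparing linear terms shows that the $p_s$ span $E$.

Next let $g_{a,a'}=\tau^{-1}\circ(-\tau_{a,a'})$. We have
$$\partial_{a'}g_{a,a'}(t)\big|_{a'=a}=\frac{\sigma'(a+t)-\sigma'(a)}{\tau'(0)},$$
so this family also satisfies the hypothesis of Lemma 3(2). Hence there are finitely many triples $(a_\ell,a'_\ell,q_\ell)$, indexed by a set $J$ disjoint from $I$, and a matrix $B$ such that, for small $\eta\in\mathbb R^I$,
$$\mathsf P(-A\tau(\eta))=Bg(\eta)+O(|\eta|^N),\qquad g_\ell(\eta):=g_{a_\ell,a'_\ell}(q_\ell\cdot\eta). \tag{4}$$

The input space is $\mathbb R^5\oplus E\oplus E_1\oplus E_2$, where $E_1=\mathbb R^I$ and $E_2=\mathbb R^I\oplus\mathbb R^J$. We write $\beta_1,\dots,\beta_5$ for the first five coordinates of an input. The narrow point $\underline\theta$ has hidden weights $e_1,\dots,e_5$ and output weights $1,-1,1,-1,1$. Neuron 5 is the parent.

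In a perturbation of $\mathrm{split}(\lambda)$, denote the helpers by $(v^j,w^j)$ for $j\le4$, and the daughters by $(v_i,e_5+u_i)$ for $i\le k$. Let $\mathcal N$ be the affine space on which the $v^j$ are unperturbed, $v\in\Lambda_k$, and
$$u_i=\xi_i,\qquad w^j=e_j+\rho_j+\eta\ \ (j=1,2),\qquad w^j=e_j+\rho_j+(\eta',\zeta)\ \ (j=3,4).$$
Here $\xi_i,\rho_j\in E$, $\eta\in E_1$ and $(\eta',\zeta)\in E_2$.

We include the following *computing inputs*. The last column is the change of the network output at a point of $\mathcal N$ with $\rho=0$.

| Type | Input | Range | Output change |
|---|---|---|---|
| R | $(b,b',\beta_3,\beta_4,a_s;\,p_s;\,e_s;\,0,0)$ | $s\in I$; $\beta_3,\beta_4\in\{b,b'\}$ | $\tau(\eta_s)+h_s$ |
| R′ | $(\beta_1,\beta_2,b,b',a_s;\,p_s;\,0;\,e_s,0)$ | $s\in I$; $\beta_1,\beta_2\in\{b,b'\}$ | $\tau(\eta'_s)+h_s$ |
| C | $(a_\ell,a'_\ell,b,b',0;\,0;\,q_\ell;\,0,e_\ell)$ | $\ell\in J$ | $\tau(\zeta_\ell)-\tau(g_\ell(\eta))$ |
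| T | $(0,0,b,b',0;\,0;\,0;\,0,B_i)$ | rows $B_i$ of $B$ | $\tau(B_i\cdot\zeta)$ |

We also include *locking inputs* from the subspaces
$$V_0=\mathbb R^5,\qquad V_1=\{\beta_1=\beta_2\}\oplus E_1,\qquad V_2=\{\beta_3=\beta_4\}\oplus E_2,$$
where the braces denote hyperplanes of $\mathbb R^5$. Let $\Pi_\nu$ be the orthogonal projection onto $V_\nu$. The distinct vectors among $\Pi_\nu e_1,\dots,\Pi_\nu e_5$ are linearly independent. Apply Lemma 3(1) to them with order $2M$, and include the resulting set $X_\nu\subset V_\nu$.

The outputs on locking inputs are constant on $\mathcal N$. Indeed, neurons 1 and 2 cancel on $V_1$, neurons 3 and 4 cancel on $V_2$, and all other pre-activations are unchanged. The next lemma, proved in Appendix A.6, is a quantitative converse.

**Lemma 5.** *Let $\lambda$ be tame and nonresonant. For $\theta'$ near $\mathrm{split}(\lambda)$,*
$$\operatorname{dist}(\theta',\mathcal N)=O(\Delta^{1/D}),\qquad\Big|\sum_iv_i\Pi_\nu u_i\Big|\le C_0\Delta\quad(\nu=0,1,2).$$
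*The constant $C_0$ depends only on $\sigma$ and the locking inputs. For $k=1$, the distance is $O(\Delta)$.*

#### Part II: Choosing the Labels

Set $\epsilon=1$ in the regime PSD, $\epsilon=-1/(24C_0^2)$ in the regime NSD, and $\epsilon=0$ in the regime Zero.

Choosing labels is the same as choosing residuals. Give every computing input residual zero. Then $F=F_0+F_1+F_2$, where $F_\nu$ comes from $X_\nu$ and depends only on $\Pi_\nu w$.

By Lemma 3(1), the residuals on $X_\nu$ can prescribe the Taylor polynomials of $F_\nu$ of degree $2M$ at the distinct points $\Pi_\nu e_j$. In terms of the displacement $\omega\in V_\nu$, we prescribe:

- $\epsilon|\omega|^2$ at $e_5$, for each $\nu$;
- $|\omega_{E_1}|^{2M}$ at $\Pi_1e_1$, for $\nu=1$;
- zero in all other cases.

It follows that
$$\begin{aligned}F(e_5+u)&=\epsilon\textstyle\sum_\nu|\Pi_\nu u|^2+O(|u|^{2M}),\\ F(e_j+\omega)&=O(|\omega|^{2M})\qquad(j\le4),\\ F(e_1+\eta)&=|\eta|^{2M}+O(|\eta|^{2M+1})\qquad(\eta\in E_1).\end{aligned} \tag{5}$$
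In particular, (1) holds. Since $F$ is analytic and not identically zero, the loss is nonzero and the parent is locally effective. The inner Hessian is $H=2\epsilon\sum_\nu\Pi_\nu$. It has the required sign, and its kernel is $E$ when $\epsilon\ne0$.

#### Part III: Proving Local Minima

Let $\lambda\notin\Sigma_k$ be tame, and suppose that no $\mu(\lambda,\xi)$ is a balanced clique. Take $\theta'$ near $\mathrm{split}(\lambda)$ and put $\Delta_1=\Delta^{1/D}$. By Lemma 5, some point of $\mathcal N$ lies within $O(\Delta_1)$ of $\theta'$. All output changes at that point are $O(\Delta_1)$.

Take two inputs of type R that differ only in $\beta_j$, where $j\in\{3,4\}$. Their output changes differ by $\pm\tau(\rho_j\cdot p_s)$. Type R′ gives the same for $j\in\{1,2\}$. Since the $p_s$ span $E$, we get $|\rho|=O(\Delta_1)$. We may therefore choose the point of $\mathcal N$ with $\rho=0$.

In the coordinates of this point, the table gives
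$$\tau(\eta)=-h+O(\Delta_1),\quad\tau(\eta')=-h+O(\Delta_1),\quad\zeta=g(\eta)+O(\Delta_1),\quad B\zeta=O(\Delta_1).$$
Hence $\eta$, $\eta'$ and $\zeta$ are $O(|\xi|+\Delta_1)$. By (3) and (4), the quantities
$$P(v,\xi),\qquad\mathsf P(Ah),\qquad\mathsf P(-A\tau(\eta)),\qquad Bg(\eta),\qquad B\zeta$$
differ by $O(\Delta_1+|\xi|^N)$. Lemma 1(3) now gives $|\xi|^D=O(\Delta_1+|\xi|^N)$. Since $N>D$, we obtain $|\xi|=O(\Delta_1^{1/D})$, and so
$$|\theta'-\mathrm{split}(\lambda)|=O(\Delta^{1/D^2}). \tag{6}$$

Return to the coordinates of $\theta'$. Since $M>D^2$, equations (1), (5) and (6) give
$$L(\theta')-\underline L=\tfrac12\Delta^2+\epsilon\sum_\nu\sum_iv_i|\Pi_\nu u_i|^2+o(\Delta^2). \tag{7}$$
The middle term vanishes in the regime Zero. It is nonnegative in the regime PSD, because all $v_i>0$.

In the regime NSD we may assume that $v_1>0>v_2,\dots,v_k$ and that $m_0:=\sum_iv_i\ge\frac12$. For vectors $x_i$ with weighted mean $\bar x=\sum_iv_ix_i/m_0$,
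$$\sum_iv_i|x_i|^2-m_0|\bar x|^2=\sum_iv_i|x_i-x_1|^2-m_0|\bar x-x_1|^2\le0 .$$
Take $x_i=\Pi_\nu u_i$ and apply Lemma 5. The middle term of (7) is then at least $-6|\epsilon|C_0^2\Delta^2=-\Delta^2/4$.

In every regime we conclude that $L(\theta')-\underline L\ge\Delta^2/8$ near $\mathrm{split}(\lambda)$. This point is therefore a local minimum.

For $k=1$ there is no balanced clique, so $\underline\theta$ is itself a local minimum. In this case Lemma 5 allows $\Delta_1=\Delta$, and we have $|P|\ge|\xi|$. Thus (6) improves to $|\theta'-\underline\theta|=O(\Delta)$. The loss grows quadratically, so $\underline\theta$ is nondegenerate.

#### Part IV: Proving Saddles

Suppose that $\mu(\lambda,\xi^0)$ is a balanced clique. For small $t>0$, define $\theta(t)\in\mathcal N$ by
$$v=\lambda,\qquad\xi=t\xi^0,\qquad\rho=0,\qquad\eta=\eta'=\tau^{-1}(-h),\qquad\zeta=g(\eta).$$
Only the outputs of type T change. Homogeneity gives $P(\lambda,t\xi^0)=0$, so by (3) and (4) these changes are $O(t^N)$. The corresponding residuals are zero. Hence
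$$L(\theta(t))=\underline L+O(t^{2N}).$$

Lemma 1(2) and (3) give $|h|\ge ct^D$, and therefore $|\eta|\ge ct^D$. By (5) and the choice of $N$,
$$\frac{\partial L}{\partial v^1}(\theta(t))=F(e_1+\eta)+O(t^N)\ge c\,t^{N-1}.$$
Now decrease $v^1$ by $t^N$. The resulting loss is at most
$$\underline L-ct^{2N-1}+O(t^{2N})<\underline L.$$
These points tend to $\mathrm{split}(\lambda)$, so $\lambda\in S_k$. This proves Lemma 4 and Theorem 1. ∎

### 6.2 Proof of Theorem 2

Partition the positive integers into infinite sets $\mathcal B_0,\mathcal B_1,\dots$. Choose $\sigma_*\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and satisfies
$$\sigma_*(n+t)=t^j\qquad\text{for }n\in\mathcal B_j,\ |t|\le\tfrac14 .$$

Define $D$, $m$ and $\mathsf P$ from the set $\Gamma_1$ of Lemma 2. Let $\mathcal V_k$ be the zero set of
$$Q_k(v,\xi)=\Big(\sum_iv_i-1\Big)^2+|\mathsf P(m(v,\xi))|^2 .$$
We use Hörmander's inequality [16]: on each bounded set, the absolute value of a real polynomial with nonempty zero set is at least a constant times a power of the distance to that zero set, and the power does not depend on the bounded set. Choose an integer $M\ge3$ such that, for all $k\le K$,
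$$\operatorname{dist}(\cdot,\mathcal V_k)^M=O(Q_k)\quad\text{on bounded sets}. \tag{8}$$

Let $E'$ be the space of moment vectors whose entries of order one vanish. For $\eta\in E'$ put
$$\Phi(\eta)=|\eta|^{2M+2}\big(|\mathsf P(\eta)|^2-|\eta|^{2M}\big).$$
This is a nonzero polynomial, and all its terms have degree at least $2M+2$.

**Step 1: The data.** The input space is $\mathbb R^2\oplus E\oplus E'$. The helper is $(1,e_1)$ and the parent is $(1,e_2)$. Write the perturbed helper as $(v_0,e_1+\omega)$ and the daughters as $(v_i,e_2+u_i)$. Let $\eta$ be the $E'$-component of $\omega$, and let $\xi_i$ be the $E$-component of $u_i$. Sums over $i$ run over the daughters.

We use five groups of inputs. The stated output changes are exact for small perturbations.

- **(a)** Take $(n,-1;0;0)$ and $(-1,n;0;0)$ for one $n\in\mathcal B_0$. The changes are $v_0-1$ and $\sum_iv_i-1$.
- **(b)** Take a basis of the input space from $(-\infty,0)\times\mathcal B_1\times E\times E'$. The change at $x$ is $x\cdot\sum_iv_iu_i$.
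- **(c)** Take a basis of $\mathbb R^2\oplus E$ from $\mathcal B_1\times(-\infty,0)\times E\times\{0\}$. The change at $x$ is $v_0\,\omega\cdot x$.
- **(d)** For $2\le j\le D$ and $p\in E$, let $q_j(p)\in E'$ have entries $-\binom j\alpha p^\alpha$ for $|\alpha|=j$, and zero elsewhere. At $x=(\beta_1,\beta_2;p;q_j(p))$ with $(\beta_1,\beta_2)\in\mathcal B_1\times\mathcal B_j$, the change is
$$\sum_iv_i(u_i\cdot x)^j+v_0\,\omega\cdot x .$$
This is a polynomial in $(\beta_1,\beta_2,p)$ of degree at most $j^2$. For $|\alpha|=j$, its coefficient of $\beta_1^0\beta_2^0p^\alpha$ is $\binom j\alpha(m_\alpha-v_0\eta_\alpha)$. Take a finite grid in $\mathcal B_1\times\mathcal B_j\times E$ that determines all polynomials of this degree.
- **(e)** For each degree $j$ occurring in $\Phi$, take finitely many $x\in\mathcal B_j\times(-\infty,0)\times E\times E'$ whose powers $(\omega\cdot x)^j$ span the forms of degree $j$ in $\omega$. This is possible because that set is Zariski dense.

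Give groups (a)–(d) residual zero. Choose the residuals in (e) so that $F(e_1+\omega)=\Phi(\eta)$ for small $\omega$. The parent is inactive on (e), so $F=0$ near $e_2$. By (b), the parent is not locally constant. It is therefore in the regime Ineffective.

Identity (1) becomes
$$L(\theta')-\underline L=\tfrac12\Delta^2+v_0\Phi(\eta), \tag{9}$$
and groups (a)–(d) give
$$|v_0-1|+\Big|\sum_iv_i-1\Big|+\Big|\sum_iv_iu_i\Big|+|\omega-\eta|+|m(v,\xi)-\eta|=O(\Delta). \tag{10}$$
For $k=1$, (10) implies $|\theta'-\underline\theta|=O(\Delta)$. By (9), the narrow point is a nondegenerate local minimum.

**Step 2: Points of the pattern are saddles.** Let $\lambda\in\langle Z\rangle_k$ with $k\le K$. By Lemma 2(2), there are balanced cliques $\mu(v,\xi)$ with $(v,\xi)\to(\lambda,0)$. Put $u_i=\xi_i$, $v_0=1$ and $\omega=\eta=m(v,\xi)$. Lemma 1(1) gives $\eta\ne0$ and $\mathsf P(\eta)=0$.

Only the outputs in group (e) change, and they change by $O(|\eta|^{2M+2})$. Thus (9) equals $-|\eta|^{4M+2}+O(|\eta|^{4M+4})$, which is negative. Hence $\lambda\in S_k$.

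**Step 3: There are no other saddles.** Let $\lambda\in S_k$ with $k\le K$, and take points $\theta'\to\mathrm{split}(\lambda)$ with $L(\theta')<\underline L$. By (9),
$$\eta\neq0,\qquad|\mathsf P(\eta)|<|\eta|^M,\qquad\Delta=O(|\eta|^{2M+1}).$$
Then (10) gives $Q_k(v,\xi)=O(|\eta|^{2M})$. By (8), some point of $\mathcal V_k$ lies within $O(|\eta|^2)$ of $(v,\xi)$. Its moment vector is $\eta+O(|\eta|^2)\neq0$, so it defines a balanced clique by Lemma 1(1). These points tend to $(\lambda,0)$. Lemma 2(2) gives $\lambda\in\langle Z\rangle_k$. ∎

### 6.3 Proof of Theorem 3

Apply Lemma 4 in the regime PSD, with $E=\mathbb R$, $K=2$ and $\gamma(\xi,\xi')=(\xi^2-\xi'^2)^2$. For positive $\lambda$, a balanced clique is a choice $\xi_i=\pm t$ with $t\neq0$ and $\sum_i\pm\lambda_i=0$. This proves the equivalence. The resulting decision problem is Partition, which is NP-complete [17].

The components of the set of local minima correspond to those chambers of the arrangement $\{\sum_i\pm\lambda_i=0\}$ in $\mathbb R^k$ that meet the positive orthant. The chambers of the whole arrangement correspond to threshold functions of $k-1$ Boolean variables. By Zuev's theorem [18], there are $2^{(1-o(1))k^2}$ of these. Changes of coordinate signs permute the chambers, and can carry each chamber to one that meets the positive orthant. So at least a fraction $2^{-k}$ of the chambers meet it. ∎

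### 6.4 Proof of Theorem 4

Let $Q$ have $n\ge1$ variables and degree at most $q$, and put $K=2n+1$. Write the points of $\Lambda_K$ as $(z_0,z_1,\dots,z_n,z'_1,\dots,z'_n)$. Let $Z_K$ be the zero set of the polynomial
$$z_0^{q}\,Q\Big(\frac{z_1-z_1'}{z_0},\dots,\frac{z_n-z_n'}{z_0}\Big),$$
and let the other $Z_l$ be empty.

The points of $\Lambda_K$ into which $(1/k,\dots,1/k)$ merges are exactly the positive points with entries in $\frac1k\mathbb Z$. By Theorem 1 in the regime PSD, some equal split is therefore a saddle if and only if $Z_K$ has a positive rational point. This happens if and only if $Q$ has a rational zero. Indeed, each coordinate of a zero is a difference of two positive rationals, and we can rescale to total sum one.

It remains to compute the data. The set $Z_K$ is defined by one polynomial inequality, so Appendix A.4 gives $\gamma$ explicitly, with rational coefficients. Take $b=0$ and $b'=1$. All Taylor coefficients used in Section 6.1 are then rational and computable at rational parameters.

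Each use of Lemma 3 asks for finitely many parameters at which a matrix of such coefficients has full rank. This condition is open and satisfiable, so a search through rational parameters terminates. Finally, $A$, $B$ and the residuals solve rational linear systems, since $\epsilon=1$. ∎

## Appendix A. Proof of Lemmas and Propositions

### A.1 Proof of Proposition 1

A split point is a saddle exactly when it lies in the closure of $\{L<\underline L\}$. This gives (L1).

For (L2), take a perturbation of $\mathrm{split}(\pi_*\lambda)$ with smaller loss. Give every daughter in $\pi^{-1}(j)$ the hidden weight of daughter $j$, and share the change in that daughter's output weight equally among them. The result is a small perturbation of $\mathrm{split}(\lambda)$ that computes the same function. This is the argument of [1, Theorem 4], with blocks of total weight zero allowed.

For (L3), [1, Lemma 4] states that a positive eigenvalue of $H$ makes every point outside $\Lambda_k^{\rm PD}$ a saddle, and that a negative eigenvalue does the same outside $\Lambda_k^{\rm ND}$. In the regime Zero, every resonant vector merges into $(0,1)$, so it suffices to show $(0,1)\in S_2$. As in [1, 5], move the daughter of weight zero to a nearby $w$ with $F(w)\ne0$, and give it a small output weight of the opposite sign. By (1), the loss decreases.

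Now let $\sigma$ be analytic. Put $n=r-1+k$, and let $W_0$ be the hidden weights shared by all points of the plateau. On the product of the unit sphere $\mathbb S^n$ and the space of hidden weights, define
$$G(v_0,v,W)=\tfrac12\|\hat y(v,W)-v_0y\|^2-v_0^2\underline L .$$
For $v_0>0$ this equals $v_0^2\,(L(v/v_0,W)-\underline L)$. We identify this open hemisphere with the space of output weights. If $G\equiv0$, then $S_k$ is empty.

Otherwise we use resolution of singularities [19, Section 4]. It gives a proper surjective analytic map $\varphi$ from an analytic manifold such that $G\circ\varphi$ is a monomial times a nonvanishing function, in suitable coordinates centered at any point. The order of vanishing of $G\circ\varphi$ is locally bounded. It is therefore at most some $N$ on the compact set $\varphi^{-1}(\mathbb S^n\times\{W_0\})$.

Let $\lambda\in S_k$, and lift a sequence of points of smaller loss that tends to $\mathrm{split}(\lambda)$. By properness, the lifts accumulate at some point. Near that point, $G\circ\varphi$ is negative on an open coordinate orthant. The diagonal of this orthant maps to an analytic arc $\theta(t)$ starting at $\mathrm{split}(\lambda)$, with
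$$L(\theta(t))-\underline L=-ct^j+O(t^{j+1}),\qquad c>0,\quad j\le N.$$
Truncating the arc at degree $N$ preserves this property. Conversely, any such arc shows that $\lambda\in S_k$.

The loss is polynomial in the output weights, and $W_0$ is fixed. Hence the Taylor coefficients of $L(\theta(t))$ are polynomials in $\lambda$ and the coefficients of the truncated arc. By the Tarski–Seidenberg theorem, $S_k$ is semialgebraic. ∎

### A.2 Proof of Proposition 2

If $\underline v_r=0$, the plateau is one point. It is a saddle for $k\ge2$ by the argument for (L3), so $S_k=\Lambda_k$.

Otherwise choose a direction $e$ with $F(\underline w_r+te)=at^q+O(t^{q+1})$, where $a\neq0$ and $q\ge1$. Consider the equations
$$\sum_{i=0}^q\lambda_ix_i^j=0\quad(1\le j<q),\qquad\sum_{i=0}^q\lambda_ix_i^q=-a\underline v_r .$$
For $x_i=i$, they have a solution $\lambda^*\in\Lambda_{q+1}$ equal to $(1,0,\dots,0)$ plus a nonzero multiple of $((-1)^i\binom qi)_i$. The Jacobian with respect to $x_1,\dots,x_q$ is $(j\lambda_i^*x_i^{j-1})$, which is invertible. So the equations are solvable for every $\lambda$ near $\lambda^*$.

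Move daughter $i$ to $\underline w_r+tx_ie$. Then $\Delta=O(t^q)$, and (1) equals $-a^2\underline v_r^2t^q+O(t^{q+1})$. This is negative for small $t>0$. ∎

### A.3 Proof of Lemma 1

Write $\mu=\mu(\lambda,\xi)$. By tameness, its support splits by sign into sets $U$ and $U'$ with $|U|\le K$. For an atom $\zeta$, put
$$h_\zeta(x)=\prod_{u\in U\setminus\{\zeta\}}|x-u|^2 .$$
This polynomial has degree at most $2K$. It is positive on $U'\cup\{\zeta\}$ and zero on the rest of the support.

Suppose that the numbers (2) vanish. Then for all atoms $\zeta,\zeta'$,
$$\iint\gamma(x,x')\,h_\zeta(x)\,h_{\zeta'}(x')\,d\mu(x)\,d\mu(x')=0 .$$
If both atoms lie in $U'$, all terms have the same sign, so $\gamma=0$ on $U'\times U'$. If exactly one lies in $U$, the remaining terms again have the same sign, so $\gamma$ vanishes on mixed pairs. If both lie in $U$, a single term remains. Hence $\gamma$ vanishes on $\operatorname{supp}\mu\times\operatorname{supp}\mu$. The converse is immediate.

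Apply the same argument to $|x|^2|x'|^2$ in place of $\gamma$. Since $D\ge2K+2$, it shows that $m=0$ if and only if $\mu=\delta_0$. This proves part 1.

If $\lambda$ is nonresonant, every $\xi_i$ is an atom of $\mu$. Thus $m(\lambda,\cdot)$ has no zero on the unit sphere of $E^k$. Under the hypotheses of part 3, neither does $P(\lambda,\cdot)$. By compactness, these maps stay bounded away from zero on the sphere for $v$ near $\lambda$. Their components are homogeneous in $\xi$ of degrees between $1$ and $D$, which gives parts 2 and 3. ∎

### A.4 Proof of Lemma 2

Every closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities [20, Theorem 2.7.2]. So each $Z_l$ is a union of finitely many *pieces*
$$\{z\in\Lambda_l:g_1(z)\ge0,\dots,g_p(z)\ge0\},$$
where an empty set counts as one piece. Using $\sum_jz_j=1$, we make the $g_i$ homogeneous of a common degree $2e\ge2$.

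**Step 1: One piece.** Write vectors of $\mathbb R^l\times\mathbb R^p\times\mathbb R$ as $a=(\bar a,b,c)$. For $\chi\in\{0,1\}$ and $j\in[l]$, define $\mathcal A_j$ by
$$b_i^{2e}=g_i(\bar a)+c^{2e}\quad(i\le p),\qquad c^{6e}=\chi\,\bar a_j\,|\bar a|^{6e}.$$
On $\mathcal A_j$, the equality $\bar a=0$ implies $a=0$.

Put $s_j=e_j-\frac1l\mathbf 1\in\mathbb R^l$. Up to scaling, the only linear relation among these vectors is $\sum_js_j=0$. Let $E=\mathbb R^l\otimes\mathbb R^{l+p+1}$. Let $\Gamma_\chi$ consist of the diagonal and all pairs $(s_j\otimes a,\ s_{j'}\otimes a')$ with
$$j\ne j',\qquad a\in\mathcal A_j,\qquad a'\in\mathcal A_{j'},\qquad a\wedge a'=0,\qquad\bar a_j=\bar a'_{j'}. \tag{11}$$

We claim that the balanced cliques of $\Gamma_\chi$ are exactly the measures
$$\sum_{j=1}^lz_j\,\delta_{(t/z_j)\,s_j\otimes(z,b,c)}, \tag{12}$$
where $z\in\Lambda_l$ has no zero entry, $t\ne0$, and
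$$b_i^{2e}=g_i(z)+c^{2e},\qquad c^{6e}=\chi\,t\,|z|^{6e}. \tag{13}$$

Substitution shows that (12) is a balanced clique. Its $l$ atoms are distinct. For $l\ge3$ this holds because the $s_j$ are pairwise nonparallel, and for $l=2$ because $z_1\neq-z_2$.

Conversely, a balanced clique has at least two nonzero atoms. We first show that its nonzero atoms can be listed as $s_j\otimes a^j$, $j\in[l]$, with $a^j\in\mathcal A_j$ and with $t:=\bar a^j_j$ independent of $j$.

- If $l\ge3$, each nonzero atom determines its index $j$. By (11), distinct atoms have distinct indices. Every index occurs, since the mean is zero and every proper subset of the $s_j$ is linearly independent.
- If $l=2$, then $s_2=-s_1$, and all atoms are multiples of one vector $s_1\otimes a^*$ with $\bar a^*\neq0$. By (11), both entries of $\bar a^*$ are nonzero, and any two distinct nonzero atoms have ratio $\varrho^{\pm1}$, where $\varrho=-\bar a^*_1/\bar a^*_2$. Three such atoms would be $\xi,\varrho\xi,\varrho^{-1}\xi$ with $\varrho^2\in\{\varrho,\varrho^{-1}\}$. This forces $\varrho=1$, a contradiction. So there are exactly two, and (11) gives the list.

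Let $z_j$ be the masses of these atoms. Since the mean is zero, $z_ja^j$ is a nonzero vector independent of $j$. Its first block is $tz$. Hence $t\ne0$, and we can write this vector as $t(z,b,c)$. No entry of $tz$ vanishes, so (11) does not allow the origin to be an atom. Therefore $\sum_jz_j=1$, and the condition $a^j\in\mathcal A_j$ becomes (13). This proves the claim.

**Step 2: All pieces.** Let $E$ be the direct sum of the spaces from Step 1. Let $\Gamma_\chi$ be the union of their sets together with the diagonal of $E$. Any balanced clique lies in a single summand, so it has the form (12) for one piece.

Sums of squares and products of the defining equations give a nonnegative polynomial with zero set $\Gamma_\chi$. For $\chi=0$ all equations are homogeneous. Multiplying the squares by powers of $|\xi|^2+|\xi'|^2$ equalizes their degrees and gives a homogeneous $\gamma$.

**Step 3: Proof of part 1.** For $\chi=0$, the equations (13) are solvable exactly when $z$ lies in the piece. If $\lambda$ is nonresonant, the masses of $\mu(\lambda,\xi)$ always form a merge of $\lambda$. So a balanced clique gives $\lambda\in\langle Z\rangle_k$.

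Conversely, suppose that $z=\pi_*\lambda$ lies in a piece. By nonresonance, $z$ has no zero entry. We place $\xi_i$ at atom number $\pi(i)$ of (12).

**Step 4: Proof of part 2.** For $\chi=1$, the equations (13) are solvable exactly when
$$t>0\quad\text{and}\quad g_i(z)+t^{1/3}|z|^{2e}\ge0\ \text{ for all }i. \tag{14}$$

Suppose that $z^*=\pi_*\lambda$ lies in a piece. Put $z=z^*+\sqrt t\,(1,\dots,1,1-l)$. For small $t>0$ we have $|z_j|\ge\sqrt t$ and $g_i(z)\ge-O(\sqrt t)$. So (14) holds, and the atoms of (12) are $O(\sqrt t)$. Choose $v\to\lambda$ with $\pi_*v=z$, and place $\xi_i$ at atom number $\pi(i)$. This gives the required limit.

Conversely, take balanced cliques $\mu(v,\xi)$ with $(v,\xi)\to(\lambda,0)$. Define $\pi(i)=j$ if $\xi_i$ is atom number $j$. Put $\pi(i)=1$ if $\xi_i$ is not an atom; these indices have total weight zero. Then $\pi$ is surjective and $\pi_*v=z$. Along a subsequence, the piece and $\pi$ are constant.

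The atoms tend to zero and $t=\bar a^j_j$, so $t\to0$. Passing to the limit in (14) shows that $\pi_*\lambda$ lies in the piece. ∎

### A.5 Proof of Lemma 3

For part 1, it suffices to prove that the functions $x\mapsto\partial_w^\alpha\sigma(w\cdot x)|_{w=a_j}$ are linearly independent on $V$. Use linear coordinates for $w$ in which $a_j=e_j$. Suppose that the functional
$$T\psi=\sum_j\sum_{|\alpha|\le N}c_{j,\alpha}\,\partial^\alpha\psi(a_j)$$
annihilates $\sigma(w\cdot x)$ for every $x$. Replace $x$ by $tx$ and differentiate $n$ times at $t=0$. Whenever $\sigma^{(n)}(0)\ne0$, we find that $T$ annihilates every $(w\cdot x)^n$, and hence every form of degree $n$. This happens for infinitely many $n$.

Fix $j$ and a multi-index $\alpha'$ with $\alpha'_j=0$ and $|\alpha'|\le N$. For such an $n>2N$, put $n'=n-|\alpha'|$. The monomial $w_j^{n'}w^{\alpha'}$ vanishes to order greater than $N$ at every $a_i$ with $i\neq j$. Applying $T$ gives
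$$\sum_{i\ge0}c_{j,\alpha'+ie_j}\;n'(n'-1)\cdots(n'-i+1)=0 .$$
This polynomial in $n'$ has infinitely many roots. The falling factorials are linearly independent, so all the $c_{j,\alpha}$ vanish.

For part 2, consider Taylor polynomials of degree less than $N$ with no constant term. Suppose that a linear functional on this space annihilates every $g(p\cdot\xi)$. Replacing $p$ by $tp$ and comparing powers of $t$ shows that it annihilates $(p\cdot\xi)^j$ for $1\le j<N$. These powers span the space, so the functional is zero. ∎

### A.6 Proof of Lemma 5

Consider $\nu=1$. Write $\Pi=\Pi_1$ and $\phi(w)=(\sigma(w\cdot x))_{x\in X_1}$. Let $Y$ be the vector consisting of
$$v^1+v^2,\qquad\Pi(w^1-w^2),\qquad v^j-\underline v_j\ \text{ and }\ \Pi(w^j-e_j)\ \ (j=3,4),\qquad\sum_iv_i-1,\qquad m(v,\Pi u).$$
We expand the output change on $X_1$ as $\theta'\to\mathrm{split}(\lambda)$.

Neurons 1 and 2 contribute
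$$(v^1+v^2)\phi(w^1)-v^2\big(\phi(w^1)-\phi(w^2)\big)=(v^1+v^2)\phi(e_1)+\phi'(e_1)\,\Pi(w^1-w^2)+o(|Y|),$$
where $\phi'$ is the Jacobian. Each neuron $j\in\{3,4\}$ contributes
$$(v^j-\underline v_j)\phi(e_j)+\underline v_j\,\phi'(e_j)\,\Pi(w^j-e_j)+o(|Y|).$$
The daughters contribute
$$\Big(\sum_iv_i-1\Big)\phi(e_5)+\sum_{1\le|\alpha|\le D}m_\alpha(v,\Pi u)\frac{\partial^\alpha\phi(e_5)}{\alpha!}+O(|\Pi u|^{D+1}).$$
By Lemma 1(2), $|\Pi u|^D=O(|Y|)$, so the last remainder is also $o(|Y|)$.

The output change on $X_1$ is therefore $TY+o(|Y|)$. The linear map $T$ does not depend on $k$ or $\lambda$, and it is injective by the choice of $X_1$. Hence $|Y|\le C_0\Delta$ near $\mathrm{split}(\lambda)$, with $C_0$ independent of $k$ and $\lambda$. This bounds $\sum_iv_i\Pi u_i$ as claimed. It also gives $|\Pi u|=O(\Delta^{1/D})$, and $|\Pi u|=O(\Delta)$ when $k=1$.

For $\nu=2$ the two pairs of helpers exchange roles. For $\nu=0$ all four helpers are treated like neurons 3 and 4 above. Together, the three cases bound:

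- the changes in the $v^j$, and $\sum_iv_i-1$;
- the $\mathbb R^5$-components of all hidden-weight perturbations;
- the $E_1$-components of $w^1-w^2$, $w^3$, $w^4$ and the $u_i$;
- the $E_2$-components of $w^3-w^4$, $w^1$, $w^2$ and the $u_i$.

The vanishing of these affine functions defines $\mathcal N$, so the distance bounds follow. ∎
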